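\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Exact Recovery in Decentralized \\ Spectral Clustering by Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
We give a short proof of the result of Zhu, Klus, and Sahai~\cite{zks} on decentralized spectral clustering: in a graph with $N$ nodes, dynamic mode decomposition (DMD) of $4N$ samples of a wave at a single node returns exact Laplacian eigenvalues and that node's eigenvector entries. The existing proof computes the DMD matrix from Vandermonde factorizations of the data. We do not compute this matrix. We observe that it predicts the local signal for \emph{all} time, after which the result follows by comparing coefficients. No factorization, rank computation, or formula for a pseudoinverse is needed. The same argument covers irregular graphs, repeated eigenvalues, and eigenvectors with zero entries.
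\end{abstract}

\section{Introduction}

The agents of a large network often need to find out which cluster they belong to while communicating only with their neighbors. In spectral clustering~\cite{luxburg}, this means that each node must learn its own entries in the first few eigenvectors of the graph Laplacian. Sahai, Speranzon, and Banaszuk~\cite{ssb} achieved this by running a wave equation on the graph and taking a Fourier transform at each node.

Zhu, Klus, and Sahai~\cite{zks} replaced the Fourier transform by dynamic mode decomposition (DMD)~\cite{tu}. Their main result, \cite[Proposition~1]{zks}, is that the recovery becomes exact with $4N$ samples, where $N$ is the number of nodes. It has since been used for clustering on quantum and analog platforms~\cite{xu}. The proof solves the wave equation through the eigenvectors of a $2N\times 2N$ update matrix, factors two Hankel matrices into Vandermonde and diagonal matrices, and uses the ranks of the factors to evaluate a pseudoinverse. Klus and Zhu~\cite{kz} later studied general linear networks by means of companion matrices, under an additional rank condition.

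In this work, we prove the result from two elementary facts: the pseudoinverse satisfies $\mathbf{X}\mathbf{X}^+\mathbf{X}=\mathbf{X}$, and eigenvectors with distinct eigenvalues are linearly independent. As in Prony's method~\cite{prony}, the local signal obeys a linear recurrence. The first fact then shows that the DMD matrix, although fitted to a finite record, advances the signal correctly forever. The second allows us to read this identity one frequency at a time.

Section~\ref{sec:proof} contains the statement and its complete proof. Section~\ref{sec:examples} illustrates the statement on two small graphs. Section~\ref{sec:comparison} relates the argument to earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Decentralized recovery}\label{sec:proof}

\subsection{Spectral clustering}

Consider a connected undirected graph on $N\geq 2$ nodes with positive edge weights and no self-loops. Let $\mathbf{W}$ be its weighted adjacency matrix and $\mathbf{D}$ the diagonal matrix of the row sums of $\mathbf{W}$. The normalized Laplacian is
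\[
\mathbf{L}=\mathbf{I}-\mathbf{D}^{-1}\mathbf{W}.
\]
It is self-adjoint for the inner product $\mathbf{x}^T\mathbf{D}\mathbf{y}$, and $\mathbf{I}-\mathbf{L}$ is stochastic. Hence $\mathbf{L}$ is diagonalizable, and its \emph{distinct} eigenvalues can be listed as
\[
0=\lambda_1<\lambda_2<\dots<\lambda_m\leq 2,\qquad m\leq N.
\]
Clusters are read from the signs of the entries of eigenvectors belonging to the smallest positive eigenvalues.

Any initial vector $\mathbf{u}(0)\in\mathbb{R}^N$ splits uniquely as
\begin{equation}\label{eq:split}
\mathbf{u}(0)=\sum_{j=1}^m\mathbf{w}^{(j)},\qquad
\mathbf{L}\mathbf{w}^{(j)}=\lambda_j\mathbf{w}^{(j)}.
\end{equation}
The vectors $\mathbf{w}^{(j)}$ are the scaled eigenvectors to be recovered.

\subsection{Wave equation on the graph}

Fix a wave speed $0<c<\sqrt{2}$. Following~\cite{zks,ssb}, the nodes set $\mathbf{u}(-1)=\mathbf{u}(0)$ and iterate
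\begin{equation}\label{eq:wave}
\mathbf{u}(t)=(2\mathbf{I}-c^2\mathbf{L})\mathbf{u}(t-1)-\mathbf{u}(t-2).
\end{equation}
Since $0\leq c^2\lambda_j<4$, the equations
\begin{equation}\label{eq:alpha}
\alpha_j+\alpha_j^{-1}=2-c^2\lambda_j,\qquad \alpha_j=e^{i\omega_j},
\end{equation}
define frequencies $0=\omega_1<\dots<\omega_m<\pi$.

\begin{lemma}\label{lem:wave}
The solution of \eqref{eq:wave} with $\mathbf{u}(-1)=\mathbf{u}(0)$ is
\begin{equation}\label{eq:solution}
\mathbf{u}(t)=\sum_{j=1}^m
\frac{\alpha_j^{t+1}+\alpha_j^{-t}}{1+\alpha_j}\,\mathbf{w}^{(j)}.
\end{equation}
\end{lemma}

\begin{proof}
The $j$-th fraction, call it $s(t)$, equals $1$ at $t=-1$ and $t=0$, and satisfies $s(t)=(\alpha_j+\alpha_j^{-1})s(t-1)-s(t-2)$. By \eqref{eq:split} and \eqref{eq:alpha}, the sum has the required initial values and satisfies \eqref{eq:wave}.
\end{proof}

Let $\Omega$ be the set of the $2m-1$ numbers $e^{\pm i\omega_j}$. At node $l$, formula \eqref{eq:solution} reads
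\begin{equation}\label{eq:signal}
\mathbf{u}_l(t)=\sum_{\mu\in\Omega}a_\mu\mu^t,\qquad
a_{\alpha_j}=p_j\mathbf{w}^{(j)}_l,\quad
a_{\bar\mu}=\overline{a_\mu}.
\end{equation}
Here $p_j=\alpha_j/(1+\alpha_j)=(1+i\tan(\omega_j/2))/2$ for $j\geq2$. For $j=1$ the two exponentials merge, and $p_1=1$.

\begin{remark}
If $\lambda_j$ is simple with eigenvector $\mathbf{v}$, then
\[
\mathbf{w}^{(j)}=\frac{\mathbf{u}(0)^T\mathbf{D}\mathbf{v}}{\mathbf{v}^T\mathbf{D}\mathbf{v}}\,\mathbf{v}.
\]
In~\cite{zks}, $\mathbf{L}$ is treated as symmetric and $\mathbf{v}$ has unit length. In that case $\mathbf{w}^{(j)}=(\mathbf{u}(0)^T\mathbf{v})\mathbf{v}$, which gives the scale factor $p_j\mathbf{u}(0)^T\mathbf{v}$ found there.
\end{remark}

\subsection{Dynamic mode decomposition at a single node}

Given a scalar signal $u$ and positive integers $K$ and $M$, put
\begin{align*}
\mathbf{x}(t)&=[u(t),u(t+1),\dots,u(t+K-1)]^T,\\
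\mathbf{X}&=[\mathbf{x}(0),\mathbf{x}(1),\dots,\mathbf{x}(M-1)],\\
\mathbf{Y}&=[\mathbf{x}(1),\mathbf{x}(2),\dots,\mathbf{x}(M)].
\end{align*}
The two matrices use the samples $u(0),\dots,u(K+M-1)$. DMD computes the nonzero eigenvalues of $\mathbf{A}=\mathbf{Y}\mathbf{X}^+$ and expands $\mathbf{x}(0)$ in the corresponding eigenvectors. As in~\cite{zks}, the eigenvectors are scaled to have first entry $1$. We call the coefficients of this expansion \emph{amplitudes}, and assign amplitude zero to a number that DMD does not return. We also write
\[
\boldsymbol\phi_\mu=[1,\mu,\dots,\mu^{K-1}]^T.
\]

\begin{lemma}\label{lem:predict}
Suppose that $1\leq J\leq\min(K,M)$ and that, for some constants $b_k$,
\begin{equation}\label{eq:recurrence}
u(t+J)=\sum_{k=0}^{J-1}b_k\,u(t+k)\qquad\text{for all }t\geq0.
\end{equation}
Then $\mathbf{A}\mathbf{x}(t)=\mathbf{x}(t+1)$ for all $t\geq0$.
\end{lemma}

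\begin{proof}
Since $J\leq K$, the recurrence expresses the last entry of $\mathbf{x}(t+1)$ through entries of $\mathbf{x}(t)$. The other entries are copied from $\mathbf{x}(t)$. Thus $\mathbf{x}(t+1)=\mathbf{B}\mathbf{x}(t)$ for a fixed matrix $\mathbf{B}$. In particular $\mathbf{Y}=\mathbf{B}\mathbf{X}$, so
\[
\mathbf{A}\mathbf{X}=\mathbf{B}\mathbf{X}\mathbf{X}^+\mathbf{X}=\mathbf{B}\mathbf{X}.
\]
The vectors $\mathbf{x}(t)$ also obey \eqref{eq:recurrence}. Since $J\leq M$, each of them is, by induction, a combination of columns of $\mathbf{X}$. Hence $\mathbf{A}\mathbf{x}(t)=\mathbf{B}\mathbf{x}(t)=\mathbf{x}(t+1)$.
\end{proof}

We now prove the main result of~\cite{zks}, with the output at each node made explicit.

\begin{prop}\label{prop:main}
Let node $l$ apply DMD with $K=M=2N$ to its samples $\mathbf{u}_l(0),\dots,\mathbf{u}_l(4N-1)$ of the wave \eqref{eq:solution}. More generally, let it use any $K,M\geq 2m-1$.
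\begin{enumerate}
\item The nonzero eigenvalues of $\mathbf{A}$ are simple, and they are exactly the numbers $\mu=e^{\pm i\omega_j}$ with $\mathbf{w}^{(j)}_l\neq0$. Each has eigenvector $\boldsymbol\phi_\mu$ and yields the Laplacian eigenvalue
\[
\lambda_j=(2-\mu-\mu^{-1})/c^2.
\]
\item For every $j$, the amplitude of $e^{i\omega_j}$ is $p_j\mathbf{w}^{(j)}_l$. The factor $p_j\neq0$ does not depend on $l$, so the amplitudes at the $N$ nodes are the entries of the scaled eigenvector $p_j\mathbf{w}^{(j)}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $J=|\Omega|=2m-1$ and write
\[
\prod_{\mu\in\Omega}(z-\mu)=z^J-\sum_{k=0}^{J-1}b_kz^k.
\]
Each sequence $\mu^t$ with $\mu\in\Omega$ satisfies \eqref{eq:recurrence}, and therefore so does $\mathbf{u}_l$. By \eqref{eq:signal},
\begin{equation}\label{eq:expansion}
\mathbf{x}(t)=\sum_{\mu\in\Omega}\mu^t a_\mu\boldsymbol\phi_\mu,
\end{equation}
so Lemma~\ref{lem:predict} says that
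\[
\sum_{\mu\in\Omega}\mu^t a_\mu(\mathbf{A}\boldsymbol\phi_\mu-\mu\boldsymbol\phi_\mu)=\mathbf{0}
\qquad\text{for all }t\geq0.
\]
The infinite sequences $(\mu^t)_{t\geq0}$ are linearly independent, being eigenvectors of the time shift with distinct eigenvalues. Thus $\mathbf{A}\boldsymbol\phi_\mu=\mu\boldsymbol\phi_\mu$ whenever $a_\mu\neq0$.

These eigenvectors of $\mathbf{A}$ are likewise independent. By \eqref{eq:expansion}, their span contains the columns of $\mathbf{Y}$ and hence the range of $\mathbf{A}$. All remaining eigenvalues of $\mathbf{A}$, counted with multiplicity, are therefore zero. Finally, \eqref{eq:expansion} at $t=0$ is the unique expansion of $\mathbf{x}(0)$ in these eigenvectors, so the amplitudes are the $a_\mu$. Both claims now follow from \eqref{eq:alpha} and \eqref{eq:signal}.
\end{proof}

Note that $p_j$ has positive real part. The real part of the amplitude thus has the sign of $\mathbf{w}^{(j)}_l$, which is what node $l$ needs for its cluster assignment. Note also that the argument applies unchanged to any sum of $J$ distinct exponentials with $K,M\geq J$, the setting of \cite[Lemma~2]{zks}.

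\begin{remark}
The algorithm of~\cite{zks} draws $\mathbf{u}(0)$ at random from $[0,1]^N$. The number $\mathbf{w}^{(j)}_l$ is a linear function of $\mathbf{u}(0)$, and this function is identically zero only if the whole eigenspace of $\lambda_j$ vanishes at $l$. Otherwise its zeros form a hyperplane. For any distribution with a density, it follows that almost surely every $\mathbf{w}^{(j)}$ is nonzero, and node $l$ finds every eigenvalue that has an eigenvector not vanishing at $l$. In particular, if the eigenvalues are simple and the eigenvectors have no zero entries, every node finds all $N$ eigenvalues and its entries in all $N$ eigenvectors.
\end{remark}

\section{Examples}\label{sec:examples}

The statement in~\cite{zks} does not mention zero entries or repeated eigenvalues. The following examples show that it has to be read as in Proposition~\ref{prop:main}.

\subsection{A line graph}

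Take the line graph on three nodes with unit weights, and let $c=1$. The eigenvalues $0,1,2$ have frequencies $0,\pi/3,\pi/2$ and eigenvectors
\[
[1,1,1]^T,\qquad [1,0,-1]^T,\qquad [1,-1,1]^T.
\]
Start from their sum, $\mathbf{u}(0)=[3,0,1]^T$. Each end node finds the five DMD eigenvalues $1$, $e^{\pm i\pi/3}$, and $\pm i$. The middle node records the block $0,2,2,0$ repeated periodically and finds only $1$ and $\pm i$. The frequency $\pi/3$ is absent from its signal for every initial vector. The amplitudes of $e^{i\pi/3}$ at the three nodes are $p_2,0,-p_2$, so the eigenvector is still recovered correctly.

\subsection{A triangle}

For the triangle with unit weights, the eigenvalue $3/2$ has multiplicity two. By \eqref{eq:solution}, the wave contains only one direction in its eigenspace, namely $\mathbf{w}^{(2)}$, which is $\mathbf{u}(0)$ with its mean subtracted. The amplitudes return this eigenvector, multiplied by $p_2$.

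\section{Comparison with existing proofs}\label{sec:comparison}

The proof in~\cite{zks} writes $\mathbf{X}$ and $\mathbf{Y}$ as products of a Vandermonde matrix, a diagonal matrix, and a second Vandermonde matrix. It then needs the ranks of these factors and the rule for the pseudoinverse of a product of full-rank factors. The same factorization is the usual route to the matrix pencil method~\cite{hua,cuyt}, which gives the same eigenvalues as DMD with delays~\cite{pr}. That route is quick when $\mathbf{X}$ is invertible. However, for $K=M=2N$ the matrix $\mathbf{X}$ is \emph{always} singular, because \eqref{eq:expansion} has at most $2N-1$ terms.

Lemma~\ref{lem:predict} does not depend on the rank of $\mathbf{X}$. It also moves the comparison of coefficients from a finite window, where one needs the rank of a Vandermonde matrix, to infinite time, where exponentials are simply eigenvectors of the shift. The independence of the $\boldsymbol\phi_\mu$ is an input to the existing proof and a consequence of ours. Table~\ref{tbl:steps} lists the differences.

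\begin{table}[t]
\caption{What each proof uses.}
\label{tbl:steps}
\centering
\begin{tabular}{p{0.20\linewidth} p{0.37\linewidth} p{0.27\linewidth}}
\hline
Step & Proof in~\cite{zks} & Present proof\\
\hline
Wave & Eigenvectors of the $2N\times2N$ update matrix~\cite{ssb}, then fitting constants & Substitution\\
Data matrices & Two three-term factorizations & One recurrence\\
Pseudoinverse & Product rule for full-rank factors & $\mathbf{X}\mathbf{X}^+\mathbf{X}=\mathbf{X}$\\
Independence & Rank of Vandermonde matrices & Distinct eigenvalues\\
\hline
\end{tabular}
\end{table}

The closest argument is that of Klus and Zhu~\cite[Section~3]{kz}, who also pass from prediction to eigenvalues. Under a rank condition called localizability, they eliminate the unobserved variables and obtain a companion matrix that predicts the local signal and has the eigenvalues of the full system. Eigenvector entries then come from a Vandermonde regression. This does not by itself give Proposition~\ref{prop:main}. For the wave equation their companion matrix is invertible, so it differs from the singular matrix $\mathbf{Y}\mathbf{X}^+$. Moreover, localizability can fail, as it does at the middle node of the line graph above.

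The individual ingredients of our proof are known, and the contribution is to combine them into a shorter complete argument. Lemma~\ref{lem:wave} is a form of \cite[Lemma~1]{zks}, and the recurrence \eqref{eq:recurrence} is Prony's~\cite{prony}. Hayhoe, Barreras, and Preciado~\cite{hayhoe} used such a recurrence to identify the observable Laplacian eigenvalues of a network. The identity $\mathbf{A}\mathbf{X}=\mathbf{Y}$ is an instance of the linear consistency of Tu et al.~\cite[Theorem~2]{tu}. Results close to Lemma~\ref{lem:predict} were obtained by Heiland and Unger~\cite{heiland}, who show when DMD reproduces linear dynamics, and by Harris, Benisty, and Talmon~\cite{harris}, who write the DMD matrix with delays as a companion matrix times a projection. None of these results is assumed in Section~\ref{sec:proof}.

\section{Conclusions}\label{sec:conclusion}

We have given a self-contained proof that local DMD of a wave recovers Laplacian eigenvalues and scaled eigenvectors exactly from $4N$ samples per node. The proof also explains why DMD avoids the spectral leakage of a finite Fourier transform: the DMD matrix continues the finite record to the entire signal, and its nonzero eigenvalues are the exponentials present in that signal. Like the original result, this is a statement about exact arithmetic. It does not address noise, or the much shorter records that were found to suffice for clustering in the experiments of~\cite{zks}.

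\begin{thebibliography}{99}

\bibitem{zks}
H.~Zhu, S.~Klus, and T.~Sahai, ``A dynamic mode decomposition approach for decentralized spectral clustering of graphs,'' in \emph{Proc. 6th IEEE Conference on Control Technology and Applications}, 2022, arXiv:2203.00004.

\bibitem{luxburg}
U.~von Luxburg, ``A tutorial on spectral clustering,'' \emph{Statistics and Computing}, vol.~17, no.~4, pp.~395--416, 2007.

\bibitem{ssb}
T.~Sahai, A.~Speranzon, and A.~Banaszuk, ``Hearing the clusters of a graph: A distributed algorithm,'' \emph{Automatica}, vol.~48, no.~1, pp.~15--24, 2012.

\bibitem{tu}
J.~H. Tu, C.~W. Rowley, D.~M. Luchtenburg, S.~L. Brunton, and J.~N. Kutz, ``On dynamic mode decomposition: Theory and applications,'' \emph{Journal of Computational Dynamics}, vol.~1, no.~2, pp.~391--421, 2014.

\bibitem{xu}
X.~Xu and T.~Sahai, ``Accelerating spectral clustering on quantum and analog platforms,'' arXiv:2408.08486, 2024.

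\bibitem{kz}
S.~Klus and H.~Zhu, ``Data-driven network analysis using local delay embeddings,'' arXiv:2401.16848, 2024.

\bibitem{prony}
G.~R. de~Prony, ``Essai exp\'erimental et analytique sur les lois de la dilatabilit\'e des fluides \'elastiques \dots,'' \emph{Journal de l'\'Ecole Polytechnique}, vol.~1, pp.~24--76, 1795.

\bibitem{hua}
Y.~Hua and T.~K. Sarkar, ``Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise,'' \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, vol.~38, no.~5, pp.~814--824, 1990.

\bibitem{cuyt}
A.~Cuyt and W.-s. Lee, ``Reduced matrix pencils for trigonometric, hyperbolic and sinc spectral estimation,'' arXiv:2611.36096, 2026.

\bibitem{pr}
L.~Pogorelyuk and C.~W. Rowley, ``Clustering of series via dynamic mode decomposition and the matrix pencil method,'' arXiv:1802.09878, 2018.

\bibitem{hayhoe}
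M.~Hayhoe, F.~Barreras, and V.~M. Preciado, ``Sparse estimation of Laplacian eigenvalues in multiagent networks,'' arXiv:1912.03177, 2019.

\bibitem{heiland}
J.~Heiland and B.~Unger, ``Identification of linear time-invariant systems with dynamic mode decomposition,'' arXiv:2109.06765, 2021.

\bibitem{harris}
Y.~Harris, H.~Benisty, and R.~Talmon, ``Geometric mode-selection scores for delay-coordinates dynamic mode decomposition,'' arXiv:2603.14383, 2026.

\end{thebibliography}

\end{document}
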